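\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\qed}{\hfill\rule{0.08in}{0.08in}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{More Choices Can Mean Longer Waits in\\ Block-Structured Supermarket Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a supermarket model, each customer samples $d$ of $N$ first-come first-served
servers and joins a shortest sampled queue, with ties broken at random. Under
Poisson input and exponential service, raising $d$ never increases the mean
waiting time.

This paper determines which of these comparisons survive in large systems with a
Markov-modulated Poisson input and phase-type service times. (1) Among choice
numbers $d\ge2$, none survives. For every $\bar d$ and every ordering of
$2,\ldots,\bar d$, there are an input and a service law under which the
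stationary mean waiting times follow that ordering for all large $N$. These
examples have very bursty inputs and low average load. (2) The comparison with
$d=1$ survives in the limit. For every such input and service law with load
below one, and every fixed $d$, the stationary queue length is asymptotically,
as $N\to\infty$, no larger in the increasing convex order than under random
routing.
\end{abstract}

\section{Introduction}

The supermarket model of Mitzenmacher \cite{Mit} and Vvedenskaya et al.\
\cite{VDK} has one design parameter, the number $d$ of queues that a customer
inspects. It is usually chosen on the understanding that more choices cost more
messages and give less delay. For Poisson input and exponential service this is
a theorem: Turner \cite{Tur} coupled the systems so that the population
decreases with $d$. See Moyal and Perry \cite{MP} for a review.

Less is known for other service laws. Winston \cite{Win}, Weber \cite{Web} and
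Koole et al.\ \cite{KST} studied the optimality of the shortest queue under
exponential or ageing assumptions. Whitt \cite{Whi} showed that for some laws it
is not optimal always to join the shortest queue. Stability was proved by Foss
and Chernova \cite{FC} and by Bramson \cite{Bra}. Bramson also found a
discipline, different from first-come first-served (FCFS), under which two
choices are much worse than one. Equilibrium tails for large $N$ were analyzed
by Bramson et al.\ \cite{BLP12,BLP13}. These results do not decide whether the
FCFS delay is monotone in $d$.

For non-Poisson inputs, Hurtado-Lange and Grosof \cite{HG} treated
Markov-modulated shortest-queue routing in heavy traffic. Li and Lui \cite{LL}
introduced the block-structured supermarket model, with a Markovian arrival
process (MAP) and phase-type (PH) service times, and asked how its performance
depends on these ingredients. They state two comparisons. Their limiting mean
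queue length $\sum_{k\ge1}\rho^{(d^k-1)/(d-1)}$ decreases in $d$ for every input
and service law. Their Theorem 3 asserts a coupling in which $d\ge2$ choices
never leave more customers than one choice. Neither statement holds in this
generality, and we determine what replaces them when the input is a
Markov-modulated Poisson process (MMPP).

The paper makes two contributions. The first and main one, Theorem
\ref{The:Any}, is that the stationary mean waiting time, as a function of
$d\in\{2,\ldots,\bar d\}$, can have any shape, up to an additive constant, a
positive factor and an arbitrarily small error. Thus it can increase strictly
with $d$, or oscillate, and any of these choice numbers can be the best or the
worst of them. One environment and one service law work for all large $N$. The
theorem concerns the ranking, and we do not claim that the relative differences
are large. The second contribution, Theorem \ref{The:One}, shows that $d=1$
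cannot be included in this statement. For every MMPP, every PH law and every
load below one, $d$ choices are at least as good as one in the limit
$N\to\infty$. The proof needs ne{i}ther a fixed point nor asymptotic independence
in equilibrium. Together the theorems show that, for $d\ne d'$, using $d'$
choices is asymptotically no worse than using $d$ choices in all these models if
and only if $d=1$.

Section 2 describes the model. Section 3 approximates the routing of a large
batch by a fluid. Section 4 constructs arrival patterns in which the effect of
$d$ can be computed. Sections 5 and 6 prove the two theorems, and Section 7
lists open problems. Two technical proofs are placed in Appendices A and B.

\section{Supermarket Model Description}

\textbf{Input:} Let $J(t)$ be an irreducible Markov chain on a finite set, with
stationary vector $\omega$. When $J(t)=j$, customers arrive at rate
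$N\lambda_j\ge0$. The chain and the $\lambda_j$ do not depend on $N$, and we
call them the \emph{environment}. This is the MAP $(C(N),D(N))$ of \cite{LL}
with a diagonal matrix $D$. We assume $\lambda=\sum_j\omega_j\lambda_j>0$.

\textbf{Service:} The $N$ servers work in FCFS order. Service times are i.i.d.\
copies of a positive PH variable $S$ with mean $m$. The load is $\rho=\lambda m$.

\textbf{Routing:} Each customer samples $d$ servers uniformly with replacement
and joins one with the fewest customers. Ties are broken at random. Apply this
rule to any $x\in\mathbb R^N$, and let $p_i(x)$ be the probability that it
selects $i$. If a fraction $s$ of the coordinates are at least $x_i$, and a
fraction $s'$ exceed $x_i$, then
\begin{equation}\label{Eq:p}
Np_i(x)=\frac{s^d-s'^{\,d}}{s-s'}.
\end{equation}
Breaking ties by the order of sampling also gives (\ref{Eq:p}). We use that
version in couplings.

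Let $Q_i(t)$ be the number of customers at server $i$, and let
$q_i(t)=(Q_i(t)-1)^+$ be the number waiting. We write $Q_d^{(N)}$ for the
stationary number at a given server and $W_d^{(N)}$ for the stationary mean
waiting time. By Little's law,
\begin{equation}\label{Eq:Little}
\lambda W_d^{(N)}=E(Q_d^{(N)}-1)^+=EQ_d^{(N)}-\rho .
\end{equation}
Hence mean waits, sojourn times and queue lengths rank the choice numbers in the
same way. For $d=1$, each server is an MMPP/PH/1 queue whose law does not depend
on $N$. We denote its stationary length by $Q^*$ and its mean wait by $W^*$.
These have finite mean when $\rho<1$; see Neuts \cite{Neu}.

\section{A Fluid Description of a Large Batch}

Fix $d\ge2$ and a large integer $K$. A \emph{batch of size $b$} is a Poisson
number of customers, with mean $NKb$, who arrive at one instant and are routed
one after another. Write $\|x\|^2=N^{-1}\sum_ix_i^2$.

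The \emph{fluid} is the continuous solution of
\begin{equation}\label{Eq:Fluid}
\dot z(\theta)=Np(z(\theta)),\qquad 0\le\theta\le b,
\end{equation}
with the derivative taken from the right. Call a maximal set of equal
coordinates a \emph{cluster}. By (\ref{Eq:p}), each cluster moves as a whole and
lower clusters move faster. So the solution is piecewise linear, and clusters
merge when they meet. The lowest cluster has speed at least $1$, and the mean of
$z$ grows at rate $1$. These are the sticky particle dynamics of Brenier and
Grenier \cite{BG}.

\begin{Lem}\label{Lem:Fluid}
Let $KX(0)$ and $KX(b)$ be the vectors of queue lengths before and after a batch
of size $b$. For any $z(0)$ determined before the batch,
\[
E\|X(b)-z(b)\|^2\le E\|X(0)-z(0)\|^2+b/K .
\]
\end{Lem}

\textbf{Proof:} The rule selects the smallest sampled coordinate, so
$x\cdot p(x)\le x\cdot p(y)$ for all $x,y$. Therefore
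$(x-y)\cdot(p(x)-p(y))\le0$. Route the batch at the points of a Poisson process
of rate $NK$ on $[0,b]$. Then $X$ has drift $Np(X)$ and jumps of size $1/K$,
which gives
\[
\frac{d}{d\theta}E\|X-z\|^2=2E[(X-z)\cdot(p(X)-p(z))]+\frac1K\le\frac1K .
\]
Integrating over $[0,b]$ proves the lemma.\qed

\section{A Family of Episodes}

Throughout this section $2\le d\le\bar d$. We use batch arrivals and a two-point
service law. Section 5 converts them to an MMPP and a PH law.

\subsection{Construction}

Let $K$ be a multiple of $100$ and put $L=K^2$. A customer is \emph{long}, with
service time $L$, with probability $1/K$. Otherwise its service time is $1$.
Thus $mK\le2L$. Choose
\[
h\in\{0,\,0.01\},\qquad 0<\varepsilon\le0.005,\qquad B>0,
\]
and set
\[
a=0.05,\qquad \sigma_0=1-e^{-a},\qquad \phi=e^{-a}(1-e^{-h}),\qquad
n=\sigma_0+\phi-\varepsilon .
\]
Then $n<\sigma_0+\phi<0.06$ and $n-h>0.04$. An \emph{episode} starts from the
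empty system and consists of four batches:
\[
\begin{array}{c|cccc}
\text{time}&0&L-hK-\frac12&L-\frac14&\frac32L+\frac18\\[2pt]\hline
\text{size}&a&0.02&n-0.02&B
\end{array}
\]

The first batch leaves some servers blocked by long customers, who finish
shortly after time $L$. If $h>0$, the second batch starts new long services at
some other servers. The third batch levels all queues except the very longest.
Those belong to blocked servers that are about to be released, and a smaller $d$
sends them more customers. This helps when $h>0$, because it avoids the new long
services, and it hurts when $h=0$. The fourth batch makes many customers wait for
the remaining work. The observation that a long queue can indicate an almost
finished service goes back to Whitt \cite{Whi}.

For $0\le\theta\le1$ define
\[
y(\sigma)=a+\log(1-\sigma)+\theta\,n\,d\,\sigma^{d-1},\qquad 0\le\sigma\le\sigma_0 .
\]
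Then $y(0)=a$, $y(\sigma_0)<0.01$ and $-1.1\le y'\le-0.8$. Let $w$ be the unique
root of
\begin{equation}\label{Eq:w}
w+\int_0^{\sigma_0}(y(\sigma)-w)^+\,d\sigma=a-\varepsilon .
\end{equation}
The integral lies between $0$ and $\sigma_0(a-w)$, so
$\varepsilon\le a-w\le\varepsilon/(1-\sigma_0)$. Hence $y(\sigma^*)=w$ for a
unique $\sigma^*$, and $\varepsilon/2\le\sigma^*\le2\varepsilon$. Put
\begin{equation}\label{Eq:I}
I_{d,\theta}=(1-\phi-\sigma^*)e^{-w}+\int_0^{\sigma^*}e^{-y(\sigma)}\,d\sigma .
\end{equation}
We write $I_d=I_{d,1}$ and $I_\infty=I_{d,0}$. The latter does not depend on $d$.

\subsection{The waiting time in an episode}

Just after the third batch, let $\ell_i$ be the number of long customers at
server $i$ whose service had not begun before the second batch. In this
subsection $o(1)$ refers to $\min(K,N)\to\infty$.

\begin{Lem}\label{Lem:Idle}
We have
\[
\frac1N\sum_iP(\ell_i=0)=I_d+o(1),\qquad
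\frac1N\sum_iE\ell_i=a+n-\sigma_0+o(1).
\]
\end{Lem}

\textbf{Proof:} We construct a vector $z$ for which $E\|Q/K-z\|^2=o(1)$ holds at
each stage, and then compute it.

\textbf{Step one: The first batch.} Suppose that it sends $A_i$ customers to
server $i$. Lemma \ref{Lem:Fluid} and symmetry give $E(A_i/K-a)^2\le a/K$. Let
$\kappa_i$ be the position of the first long customer among them, continuing
with independent trials if there is none. The $\kappa_i$ are independent
geometric variables with mean $K$, independent of the routing.

Just before the second batch, server $i$ holds $(A_i-\kappa_i+1)^+$ customers,
unless $A_i>L/2$. This exception contributes $o(1)$ to $E\|Q/K\|^2$. Number the
servers in increasing order of $\kappa_i$. The empirical law of the $\kappa_i/K$
tends to the unit exponential law, so we may take
\[
z_i^0=\bigl(a+\log(1-i/N)\bigr)^+ .
\]
Call server $i$ \emph{old} if $z_i^0>0$. Apart from $o(N)$ servers in
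expectation, the old servers are serving a long customer and the others are
idle. No long service ends before time $L$. The first three batches contain
$N(a+n)$ long customers on average, which proves the second assertion.

\textbf{Step two: The next two batches.} Run the fluid from $z^0$ for the second
batch. The servers that are not old belong to the lowest cluster and rise to at
least $0.02>h$. By Lemma \ref{Lem:Fluid}, all but $o(N)$ of them, in
expectation, receive more than $hK+1$ customers.

Define $\kappa_i'$ for the second batch as $\kappa_i$ was defined for the first.
Before the third batch, such a server completes $\min(\kappa_i'-1,hK)$ services.
Accordingly, subtract $\min(\kappa_i'/K,h)$ from $z_i$ at each server that is not
old. An exceptional server adds at most $h+1/K$ to its coordinate error, so the
approximation is preserved. Call a server that is not old \emph{fresh} if
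$\kappa_i'\le hK+1$. By the law of large numbers, the fraction of fresh servers
and the decrease of the mean of $z$ both tend to $\phi$ in probability.

Now run the fluid for the third batch and apply Lemma \ref{Lem:Fluid} again. The
mean of the final $z$ tends to
\[
(a-\sigma_0)+n-\phi=a-\varepsilon .
\]

\textbf{Step three: The final fluid state.} Call a server \emph{low} if it is in
the lowest cluster at the end of the second batch. Its height is then at most
the mean, which is below $0.022$ for large $N$.

During the third batch, the lowest cluster contains every server that is neither
old nor fresh. With probability tending to one, the other clusters therefore
hold a fraction at most $0.06$ of the servers. By (\ref{Eq:p}), their speeds are
at most $d(0.06)^{d-1}\le0.12$. A low server that stayed outside the lowest
cluster would end below $0.022+0.12\cdot0.04<0.03$. But the lowest cluster ends
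at a height $\tilde w\ge n-h>0.04$. Hence all low servers end at height
$\tilde w$.

The old servers always occupy the top positions, in their original order. While
old server $i$ is alone in its cluster, it has speed
\[
v_i=N\bigl[(i/N)^d-((i-1)/N)^d\bigr].
\]
For two consecutive old servers, $z_i^0-z_{i+1}^0\ge1/N$ and
$n(v_{i+1}-v_i)\le0.12/N$. So the trajectories $z_i^0+bv_i$, $0\le b\le n$, never
meet. Every cluster with more than one member therefore contains a low server.
An old server that ends above $\tilde w$ has thus always been alone, and it ends
at $y_i=z_i^0+nv_i$.

Every old server $i$ ends at or above $y_i$. Indeed, let $j\le i$ be the first
server of its final cluster. Old servers never separate, so $j$ has always been
first in its cluster and has had speed at least $v_j$. Hence
$z_i=z_j\ge y_j\ge y_i$.

The final height is therefore $\max(y_i,\tilde w)$ at old servers and $\tilde w$
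at all others. Comparing the mean with (\ref{Eq:w}) at $\theta=1$ gives
$\tilde w\to w$ in probability.

The service times of the waiting customers are independent of the history.
Apart from $o(N)$ servers, $\ell_i=0$ thus has conditional probability $0$ at a
fresh server and $(1-1/K)^{q_i}$ at any other. Averaging over the servers gives
(\ref{Eq:I}) with $\theta=1$.\qed

\medskip

Let $NY_d$ be the expected total waiting time of all customers in the episode.

\begin{Lem}\label{Lem:Wait}
There is a constant $M$, depending only on $\bar d$, with the following property.
For fixed $h,\varepsilon,B$, all sufficiently large $K$ and $N$, and
$2\le d,d'\le\bar d$,
\[
\left|\frac{Y_d-Y_{d'}}{KL}-\frac B2(I_d-I_{d'})\right|\le M .
\]
\end{Lem}

\textbf{Proof:} Assume $K\ge B$. All implied constants depend only on $\bar d$.
Let $\tilde A_i$ count the customers of the first three batches who sample server
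$i$. It is Poisson with mean at most $\bar dK$. Given the queue that it joins, a
customer has mean wait at most $L$ plus $m$ times the number waiting there. The
first three batches therefore contribute $O(KL)$ to $Y_d$.

Just after the third batch, the work at server $i$ is $L\ell_i+O(K+\tilde A_i)$.
To see this, note that a long service begun before the second batch was preceded
only by short services, so it ends by time $L+\tilde A_i$. Any other long service
has run for at most $hK+1$.

The work $V_i$ just before the fourth batch is thus
$L(\ell_i-\frac12)^++O(K+\tilde A_i)$. For integers $\ell\ge0$ we have
$(\ell-\frac12)^+=\ell-\frac12+\frac12\one(\ell=0)$. Lemma \ref{Lem:Idle} gives
\begin{equation}\label{Eq:V}
\frac1{NL}\sum_iEV_i=a+n-\sigma_0-\frac12+\frac12I_d+o(1).
\end{equation}

At that time let $R_i\le L$ be the residual service time, and put
$\hat V_i=R_i+mq_i$. Then $E\hat V_i=EV_i$. Suppose that the fourth batch sends
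$k_i=KB+\delta_i$ customers to server $i$. Since $E\sum_i\delta_i=0$, their
expected total wait is
\begin{align*}
E\sum_i\Bigl[k_i\hat V_i+\frac m2k_i(k_i-1)\Bigr]
={}&KB\sum_iEV_i+\frac m2NKB(KB-1)\\
&+E\sum_i\Bigl[\delta_i\hat V_i+\frac m2\delta_i^2\Bigr].
\end{align*}
The second term does not depend on $d$. Before the batch, $E\|Q/K\|^2$ and
$E\|\hat V/L\|^2$ are $O(1)$. Lemma \ref{Lem:Fluid} with $z(0)=0$ then gives
$E\|\delta/K\|^2=O(1+B/K)=O(1)$. The last term is therefore $O(NKL)$.
Substituting (\ref{Eq:V}) in the first term finishes the proof.\qed

\subsection{The episodes generate every direction}

Write $c(h,\varepsilon)=(I_d-I_\infty)_{2\le d\le\bar d}\in\mathbb R^{\bar d-1}$.

\begin{Lem}\label{Lem:Cone}
Every vector in $\mathbb R^{\bar d-1}$ is a nonempty finite linear combination
of the vectors $c(h,\varepsilon)$ with positive coefficients.
\end{Lem}

\textbf{Proof:} Differentiating (\ref{Eq:w}) gives
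\[
(1-\sigma^*)\,\partial_\theta w=-\int_0^{\sigma^*}n\,d\,\sigma^{d-1}\,d\sigma .
\]
In the derivative of (\ref{Eq:I}), the terms containing $\partial_\theta\sigma^*$
cancel. Hence
\[
\partial_\theta I_{d,\theta}=\int_0^{\sigma^*}n\,d\,\sigma^{d-1}
\left[e^{-w}-e^{-y(\sigma)}-\frac{\phi\,e^{-w}}{1-\sigma^*}\right]d\sigma .
\]
Uniformly in $\theta$, the endpoint $\sigma^*$ is of exact order $\varepsilon$,
and $e^{-w}-e^{-y(\sigma)}$ is positive and of exact order $\sigma^*-\sigma$.
Also $\phi=0$ for $h=0$, while $\phi$ is a positive constant for $h=0.01$. As
$\varepsilon\downarrow0$ we obtain
\begin{equation}\label{Eq:Signs}
c_d(0,\varepsilon)\asymp\varepsilon^{d+1},\qquad
-c_d(0.01,\varepsilon)\asymp\varepsilon^{d},
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants.

The positive combinations form a convex cone. If it were not the whole space,
some $v\ne0$ would satisfy $v\cdot c(h,\varepsilon)\ge0$ for all $h$ and
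$\varepsilon$. Let $d$ be the smallest index with $v_d\ne0$. By
(\ref{Eq:Signs}), for small $\varepsilon$ this scalar product has the sign of
$v_d$ when $h=0$, and the opposite sign when $h=0.01$. This is a
contradiction.\qed

\section{Every Ranking of the Choice Numbers Occurs}

An MMPP can repeat a list of episodes, with long rests between them. The next
lemma shows that the resulting error is small uniformly in $N$.

\begin{Lem}\label{Lem:MAP}
Fix $K$ and finitely many episodes, with waiting totals $Y_{k,d}$. Let $N\alpha$
be the expected number of customers in all of them together. For every
$\delta>0$ there are an environment and a PH law, with $\rho<\min(\delta,1)$,
such that
\[
\Bigl|W_d^{(N)}-\frac1\alpha\sum_kY_{k,d}\Bigr|\le\delta
\qquad\text{for all }N\ge\bar d\text{ and }2\le d\le\bar d .
\]
The PH law is a mixture of two Erlang laws.
\end{Lem}

\textbf{Proof:} This is proved in Appendix A.\qed

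\begin{The}\label{The:Any}
Let $\bar d\ge3$, let $u_2,\ldots,u_{\bar d}$ be real numbers, and let $\delta>0$.
There are an environment and a PH service law with $\rho<1$, a constant $c>0$
and an integer $N_0$ such that
\[
\bigl|W_d^{(N)}-W_{d'}^{(N)}-c\,(u_d-u_{d'})\bigr|\le c\,\delta
\qquad\text{for }N\ge N_0,\ \ 2\le d,d'\le\bar d .
\]
In particular, for every ordering $d_1,\ldots,d_{\bar d-1}$ of
$2,\ldots,\bar d$, there is such a model in which
\[
W_{d_1}^{(N)}<W_{d_2}^{(N)}<\cdots<W_{d_{\bar d-1}}^{(N)}
\]
for all large $N$, with gaps bounded away from zero.
\end{The}

\textbf{Proof:} By Lemma \ref{Lem:Cone}, write
$u=\sum_{k=1}^{k_0}\beta_k\,c(h_k,\varepsilon_k)$ with all $\beta_k>0$. Choose
$B\ge2k_0M/\delta$, and let episode $k$ have parameters
$(h_k,\varepsilon_k,2\beta_kB)$. By Lemma \ref{Lem:Wait}, we can fix $K$ and
$N_0\ge\bar d$ so that
\[
\Bigl|\frac1{KLB}\sum_k(Y_{k,d}-Y_{k,d'})-(u_d-u_{d'})\Bigr|\le\frac\delta2
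\qquad\text{for }N\ge N_0 .
\]
Put $c=KLB/\alpha$ and apply Lemma \ref{Lem:MAP} with error $c\delta/4$. For the
last statement, take $u_{d_j}=j$ and $\delta=1/2$.\qed

\begin{Rem}
By (\ref{Eq:Little}), the stationary mean queue length can increase strictly on
$\{2,\ldots,\bar d\}$, by amounts that persist as $N\to\infty$. Its limit
therefore cannot in general be the decreasing expression
$\sum_{k\ge1}\rho^{(d^k-1)/(d-1)}$ of \cite{LL}.
\end{Rem}

\section{Comparison with One Choice}

We now return to an arbitrary environment and an arbitrary PH law.

\subsection{An inequality over one service time}

Consider a single FCFS queue whose i.i.d.\ service times are independent of its
arrivals. The $y$th latest arrival is present at time $T$ exactly when its
service starts after $T-S$, where $S$ is its own service time. This $S$ is
independent of the starting time and of the arrival process. Consequently
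\begin{equation}\label{Eq:Id}
Q(T)\overset{\text{law}}{=}q(T-S)+\#\{\text{arrivals in }(T-S,T]\},
\end{equation}
with $S$ independent of the queue. This is the argument behind the
distributional form of Little's law; see Haji and Newell \cite{HN}. With $d$
choices, the identity becomes an approximate inequality.

Fix $\tau>0$ and $N\ge d$. Start the system at time $0$ with given queue lengths
and service phases, and let $k$ customers arrive at given distinct times in
$(0,\tau)$. We use the following notation.
\begin{itemize}
\item $\langle\cdot\rangle$ is the expectation, averaged over the servers.
\item $S'$ is a copy of $\min(S,\tau)$, independent of the system.
\item $A(u,t)$ counts the arrivals in $(u,t]$ that are kept in an auxiliary
independent thinning with retention probability $1/N$.
\item $\eta$ is the largest probability, over the service phases, that the
remaining service time exceeds $\tau$. It decays exponentially in $\tau$.
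\end{itemize}

\begin{Lem}\label{Lem:Window}
There are numbers $e(x)\ge0$ such that, for all integers $x\ge1$,
\[
\langle(Q(\tau)-x)^+\rangle\le
\bigl\langle\bigl(q(\tau-S')+A(\tau-S',\tau)-x\bigr)^+\bigr\rangle+e(x),
\]
and
\[
\sum_{x\ge1}e(x)\le\eta\bigl(\langle Q(0)\rangle+dk/N\bigr)+Ce^{Ck/N}N^{-1/3}.
\]
Here $C$ depends only on $d$, $\tau$ and the service law.
\end{Lem}

\textbf{Proof:} Let $g$ be the distribution function of $\tau-S'$, so that
$g(t)=P(S>\tau-t)$ on $[0,\tau]$. Call a server \emph{marked} at time $t$ if its
current service began after time $0$ and ends after time $\tau$. For integers
$y\ge0$ define
\begin{align*}
\hat\mu_t(y)&=\frac1N\sum_i\bigl[g(t)\one(q_i(t)>y)
   +\one(q_i(t)=y,\ i\text{ marked})\bigr],\\
\nu_t(y)&=\int_{[0,t]}\bigl\langle\one(q(u)+A(u,t)>y)\bigr\rangle\,dg(u),
\end{align*}
where the integral includes the atom at $0$. Note that $\nu_t(y)\le g(t)$. Put
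\[
G_t(x)=\sum_{y\ge x}E\hat\mu_t(y),\qquad H_t(x)=\sum_{y\ge x}\nu_t(y),\qquad
\Delta_t=G_t-H_t .
\]
Then $\Delta_0=0$, and $H_\tau(x)$ is the main term on the right side of the
lemma. We follow $\Delta$ through the three kinds of change.

\textbf{Growth of $g$.} This adds $\langle(q(t)-x)^+\rangle\,dg(t)$ to both
$G(x)$ and $H(x)$.

\textbf{Service completions.} A server that completes a service by time $\tau$
was not marked. If a waiting customer then starts service, $q_i$ falls from some
$y+1$ to $y$. The term $g(t)$ at level $y$ is replaced by an indicator with
conditional mean $g(t)$. Completions therefore do not change $G$.

\textbf{Arrivals.} An arrival at time $t$ adds $g(t)/N$ to both $G(0)$ and
$H(0)$. Thus $\Delta(0)$ remains zero. Now fix $x\ge1$ and evaluate everything
just before the arrival. Let $s_x$ be the fraction of servers with $Q_i\ge x$,
and let $\chi_x$ be the fraction that are marked and have $Q_i=x$. Set
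\[
\alpha_x=\sum_{j=0}^{d-1}s_x^{\,j}s_{x+1}^{\,d-1-j},\qquad
\xi_x=\max(\alpha_x,1)\le d .
\]
By (\ref{Eq:p}), $G(x)$ increases by $N^{-1}E[g\,s_{x+1}^d+\alpha_x\chi_x]$.

Convexity of $s^d$ gives $s_{x+1}^d+\alpha_x(1-s_{x+1})\le1$. The same inequality
holds with $\alpha_x$ replaced by $1$, and hence by $\xi_x$. Since
$\hat\mu(x-1)=g\,s_{x+1}+\chi_x$, it follows that
\[
g\,s_{x+1}^d+\alpha_x\chi_x\le g+\xi_x\bigl(\hat\mu(x-1)-g\bigr).
\]
Meanwhile $H(x)$ increases by $\nu(x-1)/N$. Because $\nu\le g$ and $\xi_x\ge1$,
\[
\nu(x-1)\ge g+E\xi_x\,\bigl(\nu(x-1)-g\bigr).
\]
Subtract these bounds and use $E\hat\mu(x-1)-\nu(x-1)=\Delta(x-1)-\Delta(x)$.
The value after the arrival satisfies
\begin{equation}\label{Eq:Max}
\Delta^{\rm new}(x)\le\Bigl(1-\frac{E\xi_x}N\Bigr)\Delta(x)
+\frac{E\xi_x}N\Delta(x-1)+\frac1N\operatorname{Cov}\bigl(\xi_x,\hat\mu(x-1)\bigr).
\end{equation}
Appendix B shows that
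\begin{equation}\label{Eq:Cov}
\sum_{x\ge1}\bigl|\operatorname{Cov}\bigl(\xi_x,\hat\mu(x-1)\bigr)\bigr|
\le Ce^{Ck/N}N^{-1/3}.
\end{equation}
By (\ref{Eq:Max}), each arrival multiplies $\sum_x\Delta(x)^+$ by at most $1+d/N$
and adds at most $1/N$ times the bound in (\ref{Eq:Cov}). After enlarging $C$,
\[
\sum_x\Delta_\tau(x)^+\le Ce^{Ck/N}N^{-1/3}.
\]

Finally $g(\tau)=1$, so
\[
\langle(Q(\tau)-x)^+\rangle=G_\tau(x)+
\langle\one(q(\tau)\ge x,\ \text{the initial service is unfinished})\rangle .
\]
The number of customers who sample a given server has mean at most $dk/N$ and is
independent of its initial service. The last terms therefore sum over $x\ge1$ to
at most $\eta(\langle Q(0)\rangle+dk/N)$.\qed

\subsection{The stationary comparison}

\begin{The}\label{The:One}
Fix an environment, a PH law with $\rho<1$, and $d\ge2$. The system is positive
recurrent for every $N\ge d$, and
\[
\limsup_{N\to\infty}\ \sup_{x\ge0}\
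\bigl[E(Q_d^{(N)}-x)^+-E(Q^*-x)^+\bigr]\le0 .
\]
In particular, $\limsup_{N\to\infty}W_d^{(N)}\le W^*$.
\end{The}

\textbf{Proof:} Let $J$ be stationary on the whole line, and admit customers only
after time $0$. For a horizon $t$ and integers $x\ge1$, put
\[
F(x,j)=\frac1t\int_0^tE\bigl[(Q_1(T)-x)^+\mid J(T)=j\bigr]\,dT,\qquad
\bar F=\max_jF(1,j)<\infty .
\]

Define a Markov chain on the pairs $(x,j)$ as follows. Run the environment
backward from $j$ for a time $S'$, and let $j'$ be the state reached. Given this
path, let $A$ be Poisson with mean equal to the integral of $\lambda_J$ along it.
Set $x'=(x-A)^++1$. Observe that
\[
(q+A-x)^+=(Q-x')^++(A-x)^+ .
\]

Apply Lemma \ref{Lem:Window} on $[T-\tau,T]$, conditionally on the environment,
the arrival times and the state at $T-\tau$. Given $S'$ and the environment, the
thinned count is Poisson and independent of the earlier queues. Counting arrivals
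at negative times as well only increases the bound. Given $S'$ and $J(T-S')$, the
queues at time $T-S'$ are independent of the later environment. Now average over
$T\in[0,t]$. Shifting this interval back by $S'$ cannot increase the integral,
because the system is empty before time $0$. We obtain
\begin{equation}\label{Eq:Rec}
F(x,j)\le E\bigl[F(x',j')+(A-x)^+\bigr]+e(x,j),
\end{equation}
with nonnegative errors satisfying
\[
\sum_{x,j}e(x,j)\le C_0\,\eta\,(1+\tau+\bar F)+C_\tau N^{-1/3}.
\]
Here $C_0$ does not depend on $\tau$, $t$ or $N$, and $C_\tau$ does not depend on
$t$ or $N$. We used that $k$ is dominated by a Poisson variable with mean
$N\tau\max_j\lambda_j$, so $Ee^{Ck/N}$ is bounded in $N$.

Let $(x_l,j_l)$ be this chain and let $A_l$ be its counts. Then
$x_l\ge x_0+l-(A_1+\cdots+A_l)$. The sum counts the points of the reversed MMPP in
an interval of length $S_1'+\cdots+S_l'$. Replacing each $S_l'$ by the untruncated
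$S_l$ increases it, and the resulting count divided by $l$ tends almost surely to
$\rho<1$. Hence $x_l\to\infty$.

Moreover, from each environment state this larger count stays below $l$ for all
$l\ge1$ with positive probability. Indeed, with positive probability this holds
beyond some fixed $l_0$. Given the environment and the service times, we can also
require that the first $l_0$ intervals contain no points. So the expected number
of visits of the chain to any state is at most a constant $\Gamma$ that does not
depend on $\tau$.

By (\ref{Eq:Id}), the stationary single-server queue with service time $S'$
satisfies (\ref{Eq:Rec}) with equality and no error. Its length is stochastically
at most $Q^*$, given the environment. Iterating that equality from $(x,j)$ gives
\[
E\sum_{l\ge0}(A_{l+1}-x_l)^+\le F^*(x,j):=E[(Q^*-x)^+\mid J=j].
\]
Next iterate (\ref{Eq:Rec}). The function $F$ is bounded and vanishes as
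$x\to\infty$, so $EF(x_l,j_l)\to0$. Therefore
\begin{equation}\label{Eq:Final}
F(x,j)\le F^*(x,j)+\Gamma C_0\,\eta\,(1+\tau+\bar F)+\Gamma C_\tau N^{-1/3}.
\end{equation}

First fix $\tau$ with $\Gamma C_0\eta\le1/2$. Taking $x=1$ bounds $\bar F$
uniformly in $t$ and $N\ge d$. The system is a countable Markov chain that can
empty from every state, so this bound implies positive recurrence.

Now insert the bound on $\bar F$ in (\ref{Eq:Final}), for arbitrary $\tau$. Let
$t\to\infty$ using Fatou's lemma, then $N\to\infty$, and then $\tau\to\infty$.
Since $\eta\tau\to0$, the assertion follows for integers $x\ge1$. It extends to
$x=0$ by (\ref{Eq:Little}), and to real $x$ by linear interpolation.\qed

\begin{Rem}
The pathwise comparison in Theorem 3 of \cite{LL} is false. Take $N=2$ and four
customers at time $0$. Let the service time be $1$ with probability $1/5$ and $3$
otherwise. The customers split three to one, or two to two, with probabilities
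$1/2$ and $3/8$ when $d=1$, and $9/32$ and $45/64$ when $d=2$. The probability of
an empty system at time $3.5$ is thus $5^{-3}\cdot23/40$ for $d=1$, but only
$5^{-3}\cdot27/64$ for $d=2$. This event is unchanged by small perturbations of
the arrival and service times. The strict inequality therefore persists for a PH
law and a MAP that produces four quick arrivals followed by a long pause.
\end{Rem}

\section{Concluding Remarks}

For large FCFS supermarket models with MMPP inputs and PH service times, moving
from one choice to several never increases the limiting mean delay. No other
change of $d$ has such a guarantee. The following questions are not settled here.

\begin{itemize}
\item The examples in Theorem \ref{The:Any} use strong bursts, long rests and many
phases. Is the mean delay monotone in $d$ for Poisson input and every service law?
\item How large can $W_{d'}^{(N)}/W_d^{(N)}$ be when $d'>d\ge2$?
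\item Theorem \ref{The:One} is asymptotic. With random tie-breaking, does
$W_d^{(N)}\le W^*$ hold for every finite $N$?
\end{itemize}

\section*{Two Appendices}

Both appendices bound the set of servers through which a perturbation can spread.
This device is standard in proofs of propagation of chaos; see Graham \cite{Gra}
and Bramson et al.\ \cite{BLP12}.

\subsection*{Appendix A: Proof of Lemma \ref{Lem:MAP}}

\textbf{Construction.} Let $r$ be a large integer. Each occurrence of $\gamma$ or
$\gamma_j$ denotes an independent Erlang variable of order $r$ and mean $1$.
Replace every service time $S\in\{1,L\}$ by $S\gamma$.

The environment runs through the episodes cyclically. Suppose that an episode has
batches at times $t_1<\cdots<t_4$, with $N\alpha_j$ customers on average in batch
$j$. Replace batch $j$ by a period of length $\gamma_j/r$ with arrival rate
$Nr\alpha_j$. Follow it by a period without arrivals, of length
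$(t_{j+1}-t_j)\gamma$ for $j<4$ and $r\gamma$ for $j=4$. This defines a finite
cyclic environment. A cycle contains $N\alpha$ customers on average, and
$\rho\to0$ as $r\to\infty$.

For large $r$ the system is positive recurrent, by Theorem \ref{The:One}. By the
ergodic theorem, $N\alpha W_d^{(N)}$ is the expected total wait of the customers
of one cycle, when the state at the start of the cycle is stationary. It suffices
to show that the expected wait per server in episode $k$ differs from $Y_{k,d}$
by an amount that tends to zero as $r\to\infty$, uniformly in $N$.

\textbf{Work left by earlier episodes.} Let $X$ be the total work of the
customers of one episode who sample a given server. Given the $\gamma_j$, their
number is Poisson with mean at most $\bar d\sum_j\alpha_j\gamma_j$. So, for some
$\theta>0$, $Ee^{\theta X}$ is bounded uniformly in $r$ and $N$. Hence
$Ee^{\theta(X-r\gamma)}\le\epsilon_r$ for all the episodes, with
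$\epsilon_r\to0$.

The work at this server at the starts of consecutive episodes satisfies
$U'\le(U+X-r\gamma)^+$. Iteration and Markov's inequality give
\begin{equation}\label{Eq:U}
P(U>u)\le e^{-\theta u}\sum_{l\ge1}\epsilon_r^{\,l},\qquad u\ge0 .
\end{equation}
This holds for the system started empty, and therefore in the stationary regime.

\textbf{Coupling.} For batch $j$, take a Poisson process of rate $N$ on
$[0,\infty)$. Mark each point with a sample, a service time $S$ and a factor
$\gamma$. The original episode uses the points in $[0,\alpha_j]$, in order. The
new one uses those in $[0,\alpha_j\gamma_j]$, where the point $u$ arrives at time
$u/(r\alpha_j)$ after the start of its period. By the Mecke formula, the expected
total wait per server is the sum over $j$ of the integral, over $u$, of the
expected wait of an extra customer inserted at $u$.

Fix such a customer with $u<\alpha_j$, and start with the set of servers that it
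samples. Scan the earlier points of the intervals $[0,2\alpha_l]$ in reverse
order. Whenever the sample of a point meets the current set, call that point
\emph{relevant} and add its sample to the set. A set of size $s$ is met at rate at
most $\bar ds$, and then grows by at most $\bar d$. Consequently, uniformly in
$N$:
\begin{itemize}
\item the expected numbers of relevant points and servers are bounded;
\item the probability of a relevant point within distance $v$ of an endpoint
$\alpha_l$ is $O(v)$;
\item all relevant servers are empty at the start of the episode with probability
tending to one, by (\ref{Eq:U}) and the independence of the marks from the
initial state.
\end{itemize}
With probability tending to one, the two episodes thus contain the same relevant
customers. Also, the largest difference between their arrival times and the total
difference between their service times tend to zero in probability.

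In the original episode, service times are integers and the batch times have
fractional parts $0,\frac12,\frac34,\frac18$. So every arrival is at distance at
least $1/8$ from the departure time of each previously routed customer. Induct
over the relevant customers in order of arrival. If the earlier ones were routed
identically in the two episodes, their departure times differ by at most the
largest arrival error plus the total service error. Once these errors are small,
the next customer sees the same sampled queue lengths and makes the same choice.
The two waits of the inserted customer therefore differ by an amount that tends
to zero in probability, uniformly in $N$.

Each of these waits is at most the sum of $U+X$ over the sampled servers. Its
conditional second moment, given the $\gamma_j$, is at most a constant times
$1+\sum_j\gamma_j^2$. This gives convergence of the expectations and allows
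integration over $u$. It also shows that the positions between $\alpha_j$ and
$\alpha_j\gamma_j$ contribute a vanishing amount.\qed

\subsection*{Appendix B: Proof of (\ref{Eq:Cov})}

Give each server its own sequence of service times, beginning with its initial
remaining time. The state is then a function of $N+k$ independent variables: the
$N$ sequences and the $k$ samples.

Resample one of these variables. The servers whose histories may change lie in a
set $\mathcal K$ that initially has at most $2d$ members. A later sample meets
$\mathcal K$ with probability at most $d|\mathcal K|/N$, and then adds fewer than
$d$ members. Hence $E|\mathcal K|^2\le4d^2(1+3d^3/N)^k$. The Efron--Stein
inequality \cite{Ste} bounds a variance by half the sum of the mean square
changes under such resamplings. It gives
\[
\operatorname{Var}(s_x)\le\frac{N+k}{2N^2}\cdot4d^2e^{3d^3k/N}
\le\frac{Ce^{Ck/N}}N .
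\]

Put $\zeta=\sup_x|s_x-Es_x|$. For $l=1,\ldots,R$, select the last $x$ with
$Es_x\ge l/R$, together with its successor. Since $s_x$ is monotone, $\zeta$ is at
most $1/R$ plus the largest deviation at these $2R$ points. With
$R=\lceil N^{1/3}\rceil$ we get
\[
E\zeta^2\le Ce^{Ck/N}N^{-2/3}.
\]
The variable $\xi_x$ is a Lipschitz function of $(s_x,s_{x+1})$, so
$\sup_x|\xi_x-E\xi_x|\le C(\zeta+E\zeta)$.

Let $\mu^0(y)=g(t)N^{-1}\sum_i\one(q_i(0)>y)$, which is deterministic. The left
side of (\ref{Eq:Cov}) is at most
\[
E\Bigl[\sup_x|\xi_x-E\xi_x|\ \sum_{y\ge0}|\hat\mu_t(y)-\mu^0(y)|\Bigr].
\]
The inner sum is at most $1+N^{-1}\sum_i|q_i(t)-q_i(0)|$. There are $k$ arrivals in
all. The number of completions at each server is dominated by a Poisson variable
with bounded mean, because a PH law has bounded completion rates. So the inner
sum has $L^2$ norm at most $C(1+k/N)$. The Cauchy--Schwarz inequality now gives
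(\ref{Eq:Cov}).\qed

\end{document}
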